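# Exact Minimax Regret for Bandits and Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit, a player picks $k$ of $m$ arms in each of $T$ rounds and sees their rewards. The minimax regret is known up to constant factors, through one formula for $k\le m/2$ and another for $k>m/2$. We find the single law behind both. For rewards in $[0,1]$ and pseudo-regret against adaptive adversaries, the coefficient of $\sqrt T$ is $\frac m2 f(k/m)$ up to an additive error of about $0.36$, for all $k$ and $m$. Here $f$ is an explicit solution of $xf(x)f''(x)=-1$. The same function gives upper and lower bounds for every action set, with sharp constants for matchings and spanning trees. For the classical case $k=1$ we remove the additive error: for every $m$, the coefficient is exactly half the largest zero of the $m$-th Hermite polynomial. Explicit algorithms attain the upper bounds. When $m-k=o(m)$, our constant is also sharp for stochastic rewards.

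## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly chooses one of $m$ arms and observes only that arm's reward. The minimax regret over $T$ rounds has order $\sqrt{mT}$ for both stochastic and adversarial rewards (Auer et al. 2002; Audibert and Bubeck 2009). In the combinatorial version (CMAB) with semi-bandit feedback, the player chooses a set of arms, such as a slate, a matching or a tree, and observes each of them.

The basic action set consists of all sets of $k$ arms, which we call $k$-sets. Its minimax regret has order
$$\sqrt{kmT}\quad (k\le m/2),\qquad\qquad (m-k)\sqrt{T\ln\tfrac{m}{m-k}}\quad (k>m/2).$$
Zimmert, Luo and Wei (2019) attain both rates with HYBRID, a follow-the-regularized-leader (FTRL) algorithm that adds two regularizers with a weight tuned to $k/m$. Ye, Wang, Liu and Li (2025) ask how close a cheap algorithm can come to the minimax regret. For stochastic rewards, their index policy CMOSS attains both rates up to logarithms in $k$ and $m$, with a separate tuning in each regime.

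These results give the order of the optimum but not its value. They also leave unexplained how the two formulas fit together when $k$ is a fixed fraction of $m$, which is the setting of the experiments of Ye et al. We ask for the minimax regret itself, and for an algorithm that attains it.

### 1.1 Our results

We answer this question in the adversarial model for which HYBRID was designed. All our upper bounds also hold for stochastic rewards. Table 1 summarizes the results.

| Action set | Earlier bounds | This paper |
|---|---|---|
| $k$-sets, all $k<m$ | the two orders above | $\frac m2 f(k/m)$, less at most $\bar f/2\approx0.36$ |
| $m$-armed bandit, all $m$ | at most $\sqrt{2m}$ | exactly $h_m/2$ |
| Perfect matchings of $K_{n,n}$ | at most $2\sqrt2\,n^{3/2}$ | $(1+o(1))\,n^{3/2}$ |
| Spanning trees of $K_n$ | at most $2n^{3/2}$ | $(1+o(1))\,n^{3/2}/\sqrt2$ |
| Stochastic $k$-sets, $m-k=o(m)$ | the second order above | $(1+o(1))(m-k)\sqrt{\frac12\ln\frac m{m-k}}$ |

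*Table 1: Coefficient of $\sqrt T$ in the minimax regret as $T\to\infty$, for rewards in $[0,1]$. The function $f$ is defined in (1), and $\bar f=\max f$. The number $h_m$ is the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_m$.*

For two, three and four arms, the coefficients are $\frac12$, $\frac{\sqrt3}2$ and $\frac12\sqrt{3+\sqrt6}$. For $m=30$ and $k=10$, the coefficient lies between $10.3$ and $10.7$. The hardest ratio is $k/m\approx0.344$, and nothing special happens at $k=m/2$. Decimal values come from numerical integration of (1) and are not used in the proofs.

The proofs rest on three ideas.

1. **A regularizer that pays for its own instability.** We shrink the weight of the regularizer like $\sqrt{T-t}$. A differential equation then makes the resulting gain cancel the variance of importance weighting in every round.

2. **An adversary that makes this variance unavoidable.** Each arm holds a stack of random signs, and its reward stays frozen until it is pulled. A small extra reward forces the player to sample each arm with the posterior probability that the comparator contains it. The same equation then gives a lower bound.

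3. **A polynomial solution.** For $k=1$ the equation is a nonlinear partial differential equation in $m$ variables. We show that the largest root of a matching polynomial solves it.

### 1.2 Related work

**Multi-armed bandits.** Lattimore and Szepesvári (2019) proved the upper bound $\sqrt{2mT}$. Zimmert and Lattimore (2019) attained $\sqrt{2mT}+48m$ efficiently, and we use their shifted reward estimator. We know of no earlier determination of the adversarial constant for a fixed number of arms.

**Combinatorial semi-bandits.** Audibert, Bubeck and Lugosi (2014) proved the bound $2\sqrt{2kmT}$ for actions of size $k$. Lower bounds of order $\sqrt{kmT}$ appear there, in Kveton et al. (2015), and for $k$-sets in Lattimore et al. (2018). Chen et al. (2026) obtain efficient best-of-both-worlds guarantees for $k$-sets. These works do not match constants.

**Exact values under full information.** The experts problem has been solved for two, three and four experts (Cover 1965; Abbasi-Yadkori, Bartlett and Gabillon 2017; Bayraktar, Ekren and Zhang 2020), and in the limit of many experts (Cesa-Bianchi et al. 1997). Potentials that solve a backward equation are used by Drenska and Kohn (2020) and Kobzar, Kohn and Wang (2020). Our equation $xff''=-1$ is the semi-bandit counterpart of the equation $\phi\phi''=-1$ of Mertens and Zamir (1977).

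**Tools.** Our lower bound uses posterior splitting (Aumann and Maschler 1995), the stack model of rewards (Lattimore and Szepesvári 2020), and the touching argument for viscosity solutions (Barles and Souganidis 1991). The matching polynomial and its real-rootedness are due to Heilmann and Lieb (1972). Marcus, Spielman and Srivastava (2015) use largest roots of such polynomials as potentials in spectral graph theory.

## 2 Preliminaries

An action set is a nonempty set $\mathcal A\subseteq\{0,1\}^m$, with convex hull $P$. A coordinate on which all actions agree plays no role, so we assume there is none.

In round $t$, the player draws $A_t\in\mathcal A$ from a distribution determined by its earlier actions and observations. Simultaneously, the adversary draws $X_t\in[-1,1]^m$ from a distribution determined by all earlier actions and rewards. The player earns $\langle A_t,X_t\rangle$ and observes $X_{t,i}$ whenever $A_{t,i}=1$. The horizon $T$ is known. The (pseudo-)regret and its minimax value are
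$$R_T=\max_{A\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle A-A_t,X_t\rangle,\qquad R_T^*=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}R_T .$$

We state our theorems for rewards in $[-1,1]$. If all actions have the same size, **the regret for rewards in $[0,1]$ is exactly half as large**. With nonnegative rewards, allowing at most $k$ arms, as Ye et al. do, is equivalent to requiring exactly $k$, since actions can be padded.

**Notations.** For $x\in P$, let $J(x)=\{i:0<x_i<1\}$. Let $\mathcal T(x)\subseteq\mathbb R^{J(x)}$ be the linear space parallel to the face that contains $x$ in its relative interior. Define
$$\kappa=\max_{x\in P}\big(|J(x)|-\dim\mathcal T(x)\big).$$
If $P=\{x\in[0,1]^m:Cx\le b\}$, then $\kappa\le\operatorname{rank}C$. We write $e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector.

## 3 The SFTRL Algorithm and Its Regret Analysis

Section 3.1 presents the algorithm and the two main theorems. Sections 3.2 and 3.3 derive them from six lemmas, which are proved in Appendix A. Section 3.4 treats stochastic rewards.

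### 3.1 The SFTRL algorithm

> **Algorithm 1: FTRL with a shrinking regularizer (SFTRL)**
>
> **Input:** action set $\mathcal A$, horizon $T$, regularizer $V:P\to[0,\infty)$.
>
> Set $Y_0=0$ and $\beta_t=\sqrt{T-t+36}$. For $t=1,\dots,T$:
> 1. Compute $x_t=\arg\max_{x\in P}\{\langle x,Y_{t-1}\rangle+\beta_tV(x)\}$.
> 2. Play a random action $A_t$ with mean $x_t$.
> 3. Set $b_{t,i}=1$ if $x_{t,i}<16/\beta_t^2$, and $b_{t,i}=0$ otherwise.
> 4. Set $\hat X_{t,i}=b_{t,i}+(X_{t,i}-b_{t,i})A_{t,i}/x_{t,i}$ and $Y_t=Y_{t-1}+\hat X_t$.

**A regularizer for every action set.** Set $f(0)=f(1)=0$. For $0<x<1$, define $\zeta=\zeta(x)\in(0,1)$ and $f(x)$ by
$$\ln\frac1x=\int_0^{\zeta}\frac{2\,du}{\sqrt{u^2-1-2\ln u}},\qquad f(x)=2\zeta\sqrt x. \tag{1}$$
Let $F(x)=\sum_if(x_i)$, $F^*=\max_PF$ and $\bar f=\max f\approx0.712$.

**Theorem 1.** *For every action set, Algorithm 1 with $V=F$ satisfies*
$$R_T\le F^*\sqrt T+O\big(m\ln(1+T)\big),$$
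*with a universal implied constant. Conversely,*
$$\liminf_{T\to\infty}\frac{R^*_T}{\sqrt T}\ge F^*-\bar f\,\kappa .$$
*For $k$-sets, $F^*=mf(k/m)$ and $\kappa=1$.*

For $k$-sets, Step 1 is a search for one Lagrange multiplier. Each trial takes $m$ evaluations of a fixed univariate function, and Step 2 takes $O(m)$ time by systematic sampling. The regularizer needs no tuning to $k$.

**The exact regularizer for $k=1$.** For $U\subseteq[m]$ and $\tau>0$, define the matching polynomial
$$\chi_U(z)=\sum_{\mathcal M}(-\tau)^{|\mathcal M|}\prod_{j\in U\text{ not covered by }\mathcal M}z_j ,$$
where $\mathcal M$ ranges over all matchings of the complete graph on $U$. Let $\Psi(y,\tau)$ be the largest root of $\lambda\mapsto\chi_{[m]}(\lambda\mathbf 1-y)$. On the probability simplex, define
$$H(x)=\inf_{y\in\mathbb R^m}\{\Psi(y,1)-\langle x,y\rangle\}.$$
At $\tau=1$, counting matchings gives
$$\chi_{[m]}(\lambda\mathbf 1)=\sum_j\frac{(-1)^j\,m!}{2^j\,j!\,(m-2j)!}\,\lambda^{m-2j}=\mathrm{He}_m(\lambda).$$
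Hence $\Psi(0,1)=h_m$.

**Theorem 2.** *For the $m$-armed bandit with any $m\ge2$,*
$$\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=h_m .$$
*Algorithm 1 with $V=H$ satisfies $R_T\le h_m\sqrt T+O(m^2\ln(1+T))$. More generally, if an action picks one arm from each of $k$ disjoint groups of sizes $m_1,\dots,m_k\ge2$, the limit is $h_{m_1}+\dots+h_{m_k}$.*

Here Step 1 finds the largest root $\lambda$ of one polynomial, with $\tau=\beta_t^2$. Arm $i$ is then played with probability proportional to $\chi_{[m]\setminus\{i\}}(\lambda\mathbf 1-Y_{t-1})$.

### 3.2 Regret analysis for general action sets

The first lemma shows that the two known regimes are the two ends of $f$.

**Lemma 1.** *The function $f$ is continuous on $[0,1]$ and smooth on $(0,1)$. It satisfies $xff''=-1$, $f'(0+)=\infty$, $f'(1-)=-\infty$ and $f(x)\le2\sqrt x$. As $u\downarrow0$,*
$$f(u)\sim2\sqrt u,\qquad f(1-u)\sim u\sqrt{2\ln(1/u)} .$$

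Let $\Phi_\beta(y)=\max_{x\in P}\{\langle x,y\rangle+\beta V(x)\}$. Let $\mathbb E_t$ denote expectation over $A_t$, given the past and $X_t$. We call $V$ **$C$-stable** if, in every round, all coordinates of $x_t$ are positive and
$$\mathbb E_t\big[\Phi_{\beta_t}(Y_t)-\Phi_{\beta_t}(Y_{t-1})-\langle x_t,\hat X_t\rangle\big]\le\frac{V(x_t)}{2\beta_t}+\frac C{\beta_t^2}. \tag{2}$$

**Lemma 2.** *If $V$ is $C$-stable and $V^*=\max_PV$, then*
$$R_T\le(\sqrt T+6)V^*+(C+V^*)\ln(1+T).$$

**Lemma 3.** *$F$ is $128m$-stable on every action set.*

We now turn to lower bounds. Call $V$ **regular** if it is upper semicontinuous on $P$, and is $C^2$ with negative definite Hessian on the relative interior of each face of positive dimension.

For a regular $V$, let $M(x)$ be the inverse of minus this Hessian on $\mathcal T(x)$, extended by zero on $\mathcal T(x)^\perp$. Define
$$B_V(x)=\sum_{i\in J(x)}\frac{M_{ii}(x)}{x_i},$$
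which is zero at vertices.

**Lemma 4 (Lower bound lemma).** *If $V$ is regular and $B_V\ge V-c$ on $P$, then*
$$\liminf_{T\to\infty}R^*_T/\sqrt T\ge\max_PV-c.$$

*Proof of Theorem 1.* The upper bound follows from Lemmas 2 and 3, since $F^*\le2m$.

By Lemma 1, $F$ is regular. Fix $x\in P$ and let $D=\operatorname{diag}\big(1/(x_if(x_i))\big)_{i\in J(x)}$, which is minus the Hessian of $F$ in the free coordinates. Let $\Pi$ be the orthogonal projection of $\mathbb R^{J(x)}$ onto $D^{1/2}\mathcal T(x)$. If the columns of $E$ form a basis of $\mathcal T(x)$, then
$$M(x)=E(E^\top DE)^{-1}E^\top=D^{-1/2}\,\Pi\, D^{-1/2}.$$
Thus $M_{ii}/x_i=\Pi_{ii}f(x_i)$, and
$$F(x)-B_F(x)=\sum_{i\in J(x)}(1-\Pi_{ii})f(x_i)\le\bar f\,\big(|J(x)|-\operatorname{tr}\Pi\big)\le\bar f\kappa .$$
Lemma 4 gives the lower bound.

For $k$-sets, $P$ is cut from the cube by one equation. By concavity, $F$ is largest at the uniform point. ∎

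**Consequences.** Each of the following uses the asymptotics in Lemma 1.

- For $k$-sets, concavity gives $\min_{0<k<m}mf(k/m)\to\infty$. The ratio of our two bounds therefore tends to one as $m\to\infty$, uniformly in $k$.
- For perfect matchings of $K_{n,n}$, the Birkhoff polytope has $\kappa\le2n-1$, while $F^*=n^2f(1/n)\sim2n^{3/2}$.
- Apart from coordinate constraints, each face of a matroid base polytope is cut out by a chain of tight rank constraints (Lau, Ravi and Singh 2011, Chapter 5). Each difference of consecutive sets that meets $J(x)$ carries a positive integer mass, so $\kappa$ is at most the rank. For spanning trees of $K_n$, this gives $\kappa\le n-1$, while $F^*=\binom n2f(2/n)\sim\sqrt2\,n^{3/2}$.

### 3.3 Regret analysis for multi-armed bandits

On the simplex, $H$ solves the equation $B_V=V$ exactly. Subscripts $i$ on $\Psi$ denote derivatives in $y_i$.

**Lemma 5.** *Let $P$ be the simplex on $m\ge2$ arms, and let $V=H$.*

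*(a) $\Psi(\cdot,\tau)$ is smooth and convex, and its gradient is a positive probability vector. Moreover, $\Phi_\beta(y)=\Psi(y,\beta^2)$, with unique maximizer $\nabla_y\Psi(y,\beta^2)$.*

*(b) With $x=\nabla_y\Psi(y,\tau)$,*
$$\sum_{i=1}^m\frac{\Psi_{ii}}{\Psi_i}=2\,\partial_\tau\Psi=\frac{H(x)}{\sqrt\tau}. \tag{3}$$

*(c) $H$ is nonnegative and regular, and $B_H=H$ on all of $P$.*

**Lemma 6.** *$H$ is $160m^2$-stable.*

*Proof of Theorem 2.* Lemma 5(a) gives $\max_PH=\Psi(0,1)=h_m$. Lemmas 4 and 5(c) give the lower bound, and comparing it with Theorem 1 shows that $h_m\le2\sqrt m$. Lemmas 2 and 6 then give the upper bound.

For several groups, let $V$ be the sum of their regularizers. Both sides of (2) add over the groups, and $M(x)$ is block diagonal. So $V$ is stable and $B_V=V$, and the same argument applies. ∎

### 3.4 Extension to stochastic rewards

Let $R_T^{\rm sto}$ be the minimax regret for $k$-sets when $X_1,X_2,\dots$ are independent and identically distributed. This is the model of Ye et al. When almost all arms are played, it is as hard as the adversarial model, including the constant.

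**Theorem 3.** *As $m/(m-k)\to\infty$, both $\liminf_TR_T^{\rm sto}/\sqrt T$ and $\limsup_TR_T^{\rm sto}/\sqrt T$ equal*
$$(1+o(1))\,(m-k)\sqrt{2\ln\tfrac m{m-k}} .$$
*Algorithm 1 with $V=F$ attains this value.*

The proof is in Appendix A.3.

## 4 Conclusion and Future Work

One equation, $B_V=V$, governs both our upper and our lower bounds. Its one-dimensional solution determines the minimax coefficient for $k$-sets up to an additive constant, for all $k$ and $m$. Its solution on the simplex determines the coefficient of the $m$-armed bandit exactly.

Three limitations remain. Our lower bounds let $T\to\infty$ for a fixed action set and give no rate of convergence. For $k$-sets with $2\le k<m$, we do not close the additive gap. Finally, Lemma 4 uses the adversary's adaptivity, so outside the regime of Theorem 3 it does not determine the stochastic or oblivious constants.

## Appendix A: Technical Proofs of Section 3

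### A.1 Proofs of Section 3.2

**Proof of Lemma 1.** Put $q(u)=\sqrt{u^2-1-2\ln u}$, which is positive on $(0,1)$. We have $q(u)\sim\sqrt2(1-u)$ at $1$ and $q(u)\sim\sqrt{2\ln(1/u)}$ at $0$. So the integral in (1) increases from $0$ to $\infty$, and $\zeta$ is a smooth decreasing bijection of $(0,1)$.

Using $\zeta'=-q(\zeta)/(2x)$ and $q(u)q'(u)=u-1/u$, we get
$$f'=\frac{\zeta-q(\zeta)}{\sqrt x},\qquad f''=-\frac1{2\zeta x^{3/2}}=-\frac1{xf}. \tag{4}$$
Since $\zeta\to1$ as $x\to0$ and $\zeta\to0$ as $x\to1$, every claim except the last asymptotic follows.

For $x=1-u$, equation (1) and l'Hôpital's rule give $u\sim2\zeta/\sqrt{2\ln(1/\zeta)}$. Thus $\ln(1/u)\sim\ln(1/\zeta)$, and $f\sim2\zeta\sim u\sqrt{2\ln(1/u)}$. ∎

**Proof of Lemma 2.** Since $x_t$ is the maximizer for $\beta_t$,
$$\Phi_{\beta_t}(Y_{t-1})\le\Phi_{\beta_{t-1}}(Y_{t-1})-(\beta_{t-1}-\beta_t)V(x_t).$$
Also $\beta_{t-1}-\beta_t\ge\frac1{2\beta_t}-\frac1{8\beta_t^3}$ and $\mathbb E_t\hat X_t=X_t$. Adding (2), the terms $V(x_t)/(2\beta_t)$ cancel, and
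$$\mathbb E\,\Phi_{\beta_t}(Y_t)\le\mathbb E\,\Phi_{\beta_{t-1}}(Y_{t-1})+\mathbb E\langle A_t,X_t\rangle+\frac{C+V^*}{\beta_t^2}.$$
Sum over $t$. We have $\Phi_{\beta_0}(0)\le(\sqrt T+6)V^*$ and $\sum_t\beta_t^{-2}\le\ln(1+T)$. Finally, $V\ge0$ gives $\mathbb E\,\Phi_{\beta_T}(Y_T)\ge\mathbb E\sum_t\langle A,X_t\rangle$ for each fixed $A\in\mathcal A$. ∎

**Proof of Lemma 3.** Let $\psi(\theta)=\max_{u\in[0,1]}\{\theta u+f(u)\}$. Its derivative $u=\psi'(\theta)$ solves $f'(u)=-\theta$. By (4), with $\zeta=\zeta(u)$,
$$\psi''=uf(u)\le2u^{3/2},\qquad|\psi'''|=2u^2\,|3\zeta^2-\zeta q(\zeta)|\le6u^2,\qquad\frac{d}{d\theta}u^{-1/2}=-\zeta .$$
The middle bound uses $(\zeta q(\zeta))^2\le-2\zeta^2\ln\zeta\le1$. The last identity implies
$$\psi'(\theta+s)\le4\psi'(\theta)\quad\text{whenever}\quad s\le\tfrac12\psi'(\theta)^{-1/2}. \tag{5}$$

Drop the index $t$ and write $y=Y_{t-1}$. The polytope $P$ meets $(0,1)^m$, and $f$ has infinite slope at both endpoints, so $x\in(0,1)^m$. Put $\theta_i=-f'(x_i)$.

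First-order optimality gives $\langle v-x,y-\beta\theta\rangle\le0$ for all $v\in P$. Hence, for every vector $g$,
$$\Phi_\beta(y+g)\le\langle x,y-\beta\theta\rangle+\beta\sum_i\psi(\theta_i+g_i/\beta),$$
with equality at $g=0$. The left side of (2) is therefore at most the sum over $i$ of
$$\beta\,\mathbb E_t\big[\psi(\theta_i+s_i)-\psi(\theta_i)-x_is_i\big],\qquad s_i=\hat X_i/\beta. \tag{6}$$

*The case $x_i\ge16/\beta^2$.* Here $s_i=0$ unless arm $i$ is played, and $|s_i|\le1/(\beta x_i)\le\frac14x_i^{-1/2}$. By Taylor's theorem and (5), the quantity (6) is at most
$$\beta x_i\left(\frac{x_if(x_i)}{2(\beta x_i)^2}+\frac{16x_i^2}{(\beta x_i)^3}\right)=\frac{f(x_i)}{2\beta}+\frac{16}{\beta^2}.$$

*The case $x_i<16/\beta^2$.* Here $\hat X_i\le1$ and $\mathbb E_t\hat X_i^2\le4/x_i$. Since $s_i\le1/6$, (5) gives $\psi''\le16x_i^{3/2}$ between $\theta_i$ and $\theta_i+s_i$. So (6) is at most $32\sqrt{x_i}/\beta\le128/\beta^2$.

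Summing over $i$ proves the lemma. ∎

**Proof of Lemma 4.**

*Step 1: a value function.* Let $p_t\in P$ be the mean of the distribution from which the player draws $A_t$. A *scheme* of length $T$ consists of:

- a finitely valued random seed $\omega$, drawn before the game;
- a comparator $G(\omega)\in P$;
- a rule that sets $X_t$ as a function of $\omega$, $A_1,\dots,A_{t-1}$ and $p_1,\dots,p_t$.

The value of a scheme is the infimum over algorithms of $\mathbb E\sum_t\langle G-A_t,X_t\rangle$. Let $w_T(x)$ be the supremum of the values of schemes with $\mathbb EG=x$. It has three properties.

(i) $0\le w_T(x)\le R_T^*$. Zero rewards give the first inequality. For the second, fix an algorithm. Then $p_t$ is a function of earlier actions and rewards, so each value of the seed defines a legitimate adversary and a fixed comparator in $P$. Now average over the seed.

(ii) $w_T$ is concave, because the seed can select one of two schemes.

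(iii) If a scheme of length $L<T$ has value $v$ and a comparator $x'$ with mean $x$, then
$$w_T(x)\ge v+\mathbb E\,w_{T-L}(x'). \tag{7}$$
To see this, follow it by a nearly optimal scheme for $x'$ with a fresh seed, and use that scheme's comparator $G$. Given the first seed and the first $L$ rounds, $G$ has mean $x'$ and the player's continuation is an algorithm. The two phases therefore contribute the two terms.

Put $W(x)=\liminf_Tw_T(x)/\sqrt T$. This function is nonnegative and concave, and it is finite by Lemmas 2 and 3. By (i), it suffices to prove $W\ge V-c$.

*Step 2: a touching point.* Since $P$ is a polytope, any $u\in P$ near $x$ can be written as $(1-\theta)x+\theta v$ with $v\in P$, where $\theta\to0$ as $u\to x$. Then $W(u)\ge(1-\theta)W(x)$, so $W$ is lower semicontinuous.

It follows that $V-W$ attains its maximum at some point $x$, which we now fix. Thus
$$W(u)\ge W(x)+V(u)-V(x)\qquad\text{for all }u\in P. \tag{8}$$
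We will show that $W(x)\ge B:=B_V(x)$. This gives $\max(V-W)\le V(x)-B\le c$, as required.

At a vertex we have $B=0$, so assume that $x$ is not a vertex. Write $J=J(x)$ and $M=M(x)$. Let $Q$ be the quadratic form of minus the Hessian of $V$ on $\mathcal T(x)$, so that $Q(Me_i)=M_{ii}$.

Fix $\eta\in(0,\frac12)$. Choose a closed ball $\mathcal N$ around $x$, within the relative interior of its face, on which $u_i\le(1+\eta)x_i$ for all $i\in J$ and
$$V(u)\ge V(x)+\langle\nabla V(x),u-x\rangle-\tfrac{1+\eta}2\,Q(u-x). \tag{9}$$
Then choose $\rho>0$ such that $x+\sum_{i\in J}\xi_iMe_i/x_i\in\mathcal N$ whenever all $|\xi_i|\le2\rho$.

*Step 3: the stack scheme.* Fix $s\in(0,1)$ and let $T$ be large. Put $L=\lfloor sT\rfloor$ and $n_i=\lceil(1+2\eta)x_iL\rceil$.

The seed consists of independent uniform signs $\epsilon_{i,1},\dots,\epsilon_{i,n_i}$ for each $i\in J$, with partial sums $S_i(n)$. Let $\nu_i$ be the first $n$ with $|S_i(n)|\ge\rho\sqrt T$, or $n_i$ if there is none. Let $N_i(t)$ count the pulls of arm $i$ before round $t$. Define
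$$x'=x+\sum_{i\in J}\frac{S_i(\nu_i)}{x_i\sqrt T}\,Me_i,\qquad\bar x_t=x+\sum_{i\in J}\frac{S_i(\min\{N_i(t),\nu_i\})}{x_i\sqrt T}\,Me_i .$$
Both points lie in $\mathcal N$. The comparator is $x'$, which has mean $x$. Arms outside $J$ get reward zero, and for $i\in J$ we set
$$X_{t,i}=(1-\eta)\,\epsilon_{i,N_i(t)+1}\,\mathbb 1\{N_i(t)<\nu_i\}+\eta\operatorname{sign}(\bar x_{t,i}-p_{t,i}).$$

Let $\mathcal F_t$ be generated by the actions and the signs consumed before round $t$. The player's observations, $p_t$, $\bar x_t$ and the events $\{N_i(t)<\nu_i\}$ are all $\mathcal F_t$-measurable. Given $\mathcal F_t$, the unconsumed signs are uniform, mutually independent, and independent of $A_t$.

Optional stopping therefore gives $\mathbb E[x'\mid\mathcal F_t]=\bar x_t$. On the event $\{N_i(t)<\nu_i\}$, it also gives
$$\mathbb E[x_i'\,\epsilon_{i,N_i(t)+1}\mid\mathcal F_t]=\frac{M_{ii}}{x_i\sqrt T},\qquad\text{whereas}\qquad\mathbb E[A_{t,i}\,\epsilon_{i,N_i(t)+1}\mid\mathcal F_t]=0 .$$
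Write $\mathcal D=\mathbb E\sum_{t\le L}\sum_{i\in J}|\bar x_{t,i}-p_{t,i}|$. We obtain
$$\mathbb E\sum_{t\le L}\langle x'-A_t,X_t\rangle=\frac{1-\eta}{\sqrt T}\sum_{t\le L}\sum_{i\in J}\frac{M_{ii}}{x_i}\Pr(N_i(t)<\nu_i)+\eta\mathcal D. \tag{10}$$

Both terms are nonnegative. If $\mathcal D\ge B\sqrt T/\eta$, then (10) is at least $B\sqrt T$. Otherwise, use
$$N_i(L+1)\le(1+\eta)x_iL+\sum_{t\le L}|\bar x_{t,i}-p_{t,i}|+\Big|\sum_{t\le L}(A_{t,i}-p_{t,i})\Big| .$$
The last term has mean at most $\sqrt L$. By Markov's inequality,
$$\Pr(N_i(L+1)\ge n_i)\le\frac{B\sqrt T/\eta+\sqrt L}{\eta x_iL}=o(1),$$
uniformly over algorithms. Kolmogorov's inequality gives $\Pr(\nu_i<n_i)\le n_i/(\rho^2T)\le3s/\rho^2$. Outside these two events, $N_i(t)<\nu_i$ for all $t\le L$.

In both cases, then, the value of the scheme satisfies
$$v\ge\sqrt T\,\big[(1-\eta)\,sB\,(1-3s/\rho^2)-o(1)\big]. \tag{11}$$

*Step 4: passing to the limit.* The variables $S_i(\nu_i)$ are independent and centered, with variances at most $n_i$. Hence
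$$\mathbb E\,Q(x'-x)\le\sum_{i\in J}\frac{n_iM_{ii}}{x_i^2T}\le(1+2\eta)sB+o(1).$$
By (8) and (9),
$$\mathbb E\,W(x')\ge W(x)-\tfrac12(1+\eta)(1+2\eta)sB-o(1).$$

The concave functions $\inf_{n\ge T}w_n/\sqrt n$ increase to $W$ as $T\to\infty$. They and $W$ are continuous on $\mathcal N$, so the convergence is uniform there by Dini's theorem. Dividing (7) by $\sqrt T$ and using (11), we get
$$W(x)\ge(1-\eta)sB(1-3s/\rho^2)+\sqrt{1-s}\,\Big[W(x)-\tfrac12(1+\eta)(1+2\eta)sB\Big].$$

The number $\rho$ does not depend on $s$. Subtract $\sqrt{1-s}\,W(x)$, divide by $s$, and let $s\downarrow0$ and then $\eta\downarrow0$. This gives $W(x)/2\ge B-B/2$, that is, $W(x)\ge B$. ∎

### A.2 Proofs of Section 3.3

**Proof of Lemma 5.** Write $U-i$ for $U\setminus\{i\}$. The definition gives $\partial_i\chi_U=\chi_{U-i}$. Splitting matchings according to the partner of $i$ gives
$$\chi_U=z_i\chi_{U-i}-\tau\sum_{j\in U-i}\chi_{U-i-j}.$$
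The ratios $g_{U,i}=\chi_U/\chi_{U-i}$ therefore satisfy
$$g_{U,i}=z_i-\tau\sum_{j\in U-i}\frac1{g_{U-i,j}}. \tag{12}$$

*Step 1: the roots.* If every $z_j$ has positive imaginary part, then so does $g_{U,i}$, by induction in (12). In particular $\chi_U(z)\ne0$. So for real $y$, the monic real polynomial $\lambda\mapsto\chi_U(\lambda\mathbf 1-y)$ has only real roots. This is the argument of Heilmann and Lieb. Call the largest root $\Psi^U(y)$.

Let $|U|\ge2$, and let $\lambda_1,\dots,\lambda_{|U|-1}$ be the roots for $U-i$, which do not depend on $y_i$. The sum in (12) is a logarithmic derivative in $\lambda$, so
$$g_{U,i}(\lambda\mathbf 1-y)=\lambda-y_i-\sum_l\frac\tau{\lambda-\lambda_l}. \tag{13}$$
For $\lambda>\Psi^{U-i}(y)$, this function increases from $-\infty$ to $\infty$ with positive derivative. Hence $\Psi^U$ is its unique zero in that range. This root is simple, so it depends smoothly on $(y,\tau)$.

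Put $z=\Psi^U(y)\mathbf 1-y$, $x=\nabla\Psi^U(y)$ and $a_l=\Psi^U(y)-\lambda_l>0$. Then (13) gives
$$z_i=\tau\sum_l\frac1{a_l},\qquad\frac1{x_i}=1+\tau\sum_l\frac1{a_l^2}. \tag{14}$$
Thus $x_i>0$. Also $\Psi^U(y+c\mathbf 1)=\Psi^U(y)+c$, so $\sum_ix_i=1$.

*Step 2: strict convexity.* Let $\mathcal K_U=\{z\in\mathbb R^U:\Psi^U(-z)<0\}$. For a singleton this set is $(0,\infty)$. For $|U|\ge2$, Step 1 shows that
$$z\in\mathcal K_U\iff z_{U-i}\in\mathcal K_{U-i}\ \text{ and }\ g_{U,i}(z)>0. \tag{15}$$

We claim that $1/g_{U,i}$ has positive definite Hessian on $\mathcal K_U$. For a singleton, the function is $1/z_i$. For larger $U$, write $g=g_{U,i}$. By (12) and induction, $-\nabla^2g$ is positive semidefinite with kernel $\mathbb Re_i$ whenever $z_{U-i}\in\mathcal K_{U-i}$. The claim follows from $\partial_ig=1$ and
$$\nabla^2(1/g)=2\,\nabla g\,\nabla g^\top/g^3-\nabla^2g/g^2 .$$

Now let $z$ and $x$ be as in (14), so that $z_{U-i}\in\mathcal K_{U-i}$. Differentiate $g(\Psi^U(y)\mathbf 1-y)=0$ twice in a direction $u$. With $d=\langle x,u\rangle\mathbf 1-u$, this gives
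$$\langle\nabla g,d\rangle=0,\qquad u^\top\nabla^2\Psi^U\,u=-x_i\,d^\top\nabla^2g\,d .$$
If $u\notin\mathbb R\mathbf 1$, then $d\neq0$, and the first identity shows that $d\notin\mathbb Re_i$. So $\nabla^2\Psi^U$ is positive semidefinite with kernel exactly $\mathbb R\mathbf 1$.

By definition, $\langle x,y\rangle+H(x)\le\Psi(y,1)$ for every $x\in P$. By convexity, equality holds exactly when $x=\nabla_y\Psi(y,1)$. Together with the scaling $\Psi(y,\tau)=\sqrt\tau\,\Psi(y/\sqrt\tau,1)$, this proves (a).

*Step 3: the differential equation.* Write $\chi=\chi_{[m]}$ and $\partial=\sum_i\partial_i$. The polynomial $\chi$ is affine in each variable. Removing one edge from a matching shows that
$$\partial_\tau\chi=-\sum_{i<j}\partial_i\partial_j\chi=-\tfrac12\partial^2\chi .$$
Differentiate $\chi(\Psi\mathbf 1-y)=0$ twice in $y_i$. Since $\partial_i^2\chi=0$,
$$\Psi_{ii}\,\partial\chi+\Psi_i^2\,\partial^2\chi-2\Psi_i\,\partial\partial_i\chi=0 .$$
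Divide by $\Psi_i$ and sum over $i$, using $\sum_i\Psi_i=1$. This gives $\sum_i\Psi_{ii}/\Psi_i=\partial^2\chi/\partial\chi$. Differentiating in $\tau$ instead gives $2\partial_\tau\Psi=\partial^2\chi/\partial\chi$.

With $\tilde y=y/\sqrt\tau$, the scaling gives
$$2\partial_\tau\Psi=\frac{\Psi(\tilde y,1)-\langle x,\tilde y\rangle}{\sqrt\tau}=\frac{H(x)}{\sqrt\tau}.$$
This proves (b).

*Step 4: the faces.* Take $\tau=1$. Substituting $z=\Psi(y,1)\mathbf 1-y$ gives
$$H(x)=\inf_{z\in\mathcal K_{[m]}}\langle x,z\rangle .$$
By (15), $\mathcal K_{[m]}\subseteq(0,\infty)^m$. So $H$ is nonnegative, and it is upper semicontinuous as an infimum of linear functions.

Taking $z_i$ large in (15) shows that $\mathcal K_U$ projects onto $\mathcal K_{U-i}$. If $x$ has support $U$, it follows that
$$H(x)=\inf_{y\in\mathbb R^U}\{\Psi^U(y)-\langle x,y\rangle\}.$$
In particular, $H$ vanishes at vertices.

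For $|U|\ge2$, this infimum minimizes a linear function with positive coefficients over the closed set $\{z:\Psi^U(-z)=0\}\subseteq[0,\infty)^U$. It is therefore attained, so $x=\nabla\Psi^U(y)$ for some $y\perp\mathbf 1$.

By Step 2 and the inverse function theorem, $y$ depends smoothly on $x$ in the open face, where $\nabla H=-y$. Hence $H$ is regular and $M(x)=\nabla^2\Psi^U(y)$. Identity (3) for the arm set $U$ now reads $B_H(x)=H(x)$, which proves (c). ∎

**Proof of Lemma 6.** Drop the index $t$, and put $y=Y_{t-1}$ and $\tau=\beta^2\ge36$. We suppress $\tau$ in $\Psi$. If arm $i$ is played, then $\hat X=(r/x_i)e_i+b$, where $r=X_i-b_i$. We apply these two updates in turn.

*The sampled coordinate.* Let $y'=y+(r/x_i)e_i$ and $\delta=\Psi(y')-\Psi(y)$. With $a_l$ as in (14), put $\gamma_l=x_i\tau/a_l^2$, so that $\sum_l\gamma_l\le1$. By (13) and (14),
$$r=\delta-\sum_l\gamma_l\,\frac{\delta^2}{a_l+\delta},\qquad\delta>-\min_la_l. \tag{16}$$
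The right side is increasing in $\delta$ and vanishes at $0$. Thus $\delta\ge r$, and $\delta$ has the sign of $r$. Expanding (16) at $r=0$ gives $\Psi_{ii}=2x_i^2\sum_l\gamma_l/a_l$.

If $b_i=1$, then $-2\le r\le\delta\le0$, so $x_i(\delta-r)\le32/\tau$.

If $b_i=0$, then $|r|\le1$ and $a_l\ge a:=\sqrt{x_i\tau}\ge4$ for every $l$. The right side of (16) exceeds $1$ at $\delta=2$. So $\delta<2$, and (16) then gives $-1\le\delta\le1+4/a$. For either sign of $\delta$, it follows that
$$\frac{\delta^2}{a_l+\delta}\le\frac{1+12/a}{a_l}.$$
Therefore
$$x_i(\delta-r)\le x_i\sum_l\frac{\gamma_l}{a_l}+\frac{12x_i}{a^2}=\frac{\Psi_{ii}}{2\Psi_i}+\frac{12}\tau .$$

Summing over $i$, and using $\Psi_{ii}\ge0$ and (3), we obtain
$$\mathbb E_t[\delta-r]\le\frac{H(x)}{2\beta}+\frac{32m}{\tau}. \tag{17}$$

*The shift.* Let $y''=y'+b$, $x''=\nabla\Psi(y'')$ and $z''=\Psi(y'')\mathbf 1-y''$. By (14) and the Cauchy–Schwarz inequality, at every point,
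$$1+\frac{z_j^2}{m\tau}\le\frac1{x_j}\le1+\frac{z_j^2}\tau .$$
Suppose $b_j=1$. Then $z_j^2\ge\tau(\tau/16-1)\ge\tau^2/36$. Since $\Psi(y'')\ge\Psi(y)-2$ and $y_j''\le y_j+1$, we get $z''_j\ge z_j-3\ge\tau/12$. Hence $x''_j\le144m/\tau$. By convexity,
$$\Psi(y'')-\Psi(y')\le\langle x'',b\rangle\le144m^2/\tau. \tag{18}$$

Finally, $\langle x,\hat X\rangle=r+\langle x,b\rangle\ge r$. Adding (17) and (18) proves (2) with $C=32m+144m^2\le160m^2$. ∎

### A.3 Proof of Section 3.4

**Proof of Theorem 3.** The upper bound follows from Theorem 1 and Lemma 1.

For the lower bound, put $d=m-k$ and $\ell=\ln(m/d)$. Fix $\eta\in(0,\frac12)$, and set $v=2(1-2\eta)\ell$ and $\Delta=\sqrt{v/T}$.

Declare each arm *bad* independently with probability $\pi=\ell e^{-\ell}$. Rewards are independent signs, with mean $-\Delta$ on bad arms and mean $0$ on the others. The number $Z$ of bad arms has mean $\ell d$ and variance at most $\ell d$. By Chebyshev's inequality, $\mathbb E\min\{d,Z\}\ge d\,(1-O(1/\ell))$.

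Let $Z_t$ be the number of bad arms that the player omits in round $t$. The regret averaged over instances is
$$\Delta\sum_{t=1}^T\big(\mathbb E\min\{d,Z\}-\mathbb EZ_t\big).$$

Let $\Lambda_i=\sum_{t\le T}\ln(1-\Delta X_{t,i})$ be the log-likelihood ratio for arm $i$ being bad, computed from all its rewards. A change of measure gives
$$\Pr(A_{t,i}=0\mid i\text{ bad})\le e^{(1-\eta)\ell}\Pr(A_{t,i}=0\mid i\text{ not bad})+\Pr\big(\Lambda_i>(1-\eta)\ell\mid i\text{ bad}\big).$$
When arm $i$ is bad, $\Lambda_i$ converges in law to $N(v/2,v)$ as $T\to\infty$. The last term is therefore at most $e^{-\eta^2\ell/4}+o_T(1)$.

The player omits exactly $d$ arms, so $\sum_i\Pr(A_{t,i}=0\mid i\text{ not bad})\le d/(1-\pi)$. Uniformly over rounds and algorithms, it follows that
$$\mathbb EZ_t\le d\left(\frac{\ell e^{-\eta\ell}}{1-\pi}+\ell e^{-\eta^2\ell/4}\right)+o_T(1).$$
The bracket tends to zero as $\ell\to\infty$. Hence
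$$\liminf_{T\to\infty}\frac{R_T^{\rm sto}}{\sqrt T}\ge(1-o(1))\,d\sqrt{2(1-2\eta)\ell}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎
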